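# Lower Bounds for Learning Convex Combinations of Anisotropic Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal convex combination of continuously parameterized kernels can always be formed from at most $m+1$ of them, where $m$ is the sample size. We show that ordinary random data come close to this bound. We consider square loss regularization over Gaussian kernels with unrestricted bandwidth matrices in a fixed dimension $d\ge2$. The inputs are uniform on the cube, the noise is Gaussian, and the target is a fixed function in the Hilbert space of one of the admissible kernels. For a fixed regularization parameter, the sparsest optimal kernel combines $m^{d/(d+1)}$ Gaussians and the squared prediction error is $m^{-1/(d+1)}$, both up to logarithmic factors. The lower bounds also hold for nearly optimal kernels, even when the target is zero. In contrast, if only scalar bandwidths are allowed and the target lies in the space of such a mixture, the error under Gaussian noise is at most $m^{-1/2}$ up to logarithmic factors, for every nonatomic input distribution and however small the regularization parameter.

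## 1 Introduction

Given examples $(x_j,y_j)$, $1\le j\le m$, a regularization network with kernel $K$ computes the function $f_K$ which attains

$$Q_\mu(K)=\min\Big\{\sum_{j=1}^m(y_j-f(x_j))^2+\mu\|f\|_K^2: f\in\mathcal H_K\Big\},\tag{1}$$

where $\mu>0$ and $\mathcal H_K$ is the reproducing kernel Hilbert space of $K$. The kernel itself may be learned by minimizing $Q_\mu$ over a convex set [10, 11]. Argyriou, Micchelli and Pontil [2] took this set to be the convex hull of a compact family of basic kernels. They proved that some optimal kernel has at most $m+1$ atoms, that is, it combines at most $m+1$ basic kernels, and they proposed a greedy algorithm which adds one atom at a time. Families with several parameters were pursued in [1, 5].

The number $m+1$ comes from Carathéodory's theorem, and one may hope that it is far too large for typical data. In the experiments of [2], with one bandwidth, the algorithm usually stopped within twenty steps. In nonparametric maximum likelihood for subgaussian location mixtures on the line, the analogous linear bound is known to improve to a logarithmic one on random data [13]; see [7] for higher dimensions.

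A second question left open in [2] is how well the learned kernel predicts. The upper bounds in [16, 23, 24] control the error through the norm of the estimate. They do not tend to zero for noisy data and fixed $\mu$, which is the regime suggested by the value $\mu=10^{-7}$ used in [2].

In this paper we answer both questions for Gaussians with arbitrary bandwidth matrices on $\mathbb R^d$, $d\ge2$. We assume uniform inputs on the cube, Gaussian noise and a fixed target of finite norm. Let

$$R=\Big(\frac m{1+\mu}\Big)^{d/(d+1)}.$$

Suppose that $\mu\le m^\gamma$ for a fixed $\gamma<(d-1)/(2d)$; for the zero target any $\gamma<1$ is allowed. Then, up to logarithmic factors and with probability tending to one:

- every optimal or nearly optimal kernel has at least $R$ atoms (see Theorem 1);
- its squared prediction error is of exact order $R/m$ (see Theorem 2);
- if $\mu$ is bounded away from zero, some optimal kernel has at most $R$ atoms (see Theorem 3).

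Thus no bound $m^{1-\varepsilon}$ can replace $m+1$ in all dimensions, even on average. Already in the plane, where the family has three parameters, $m^{2/3}$ atoms are needed. The cause is that thin Gaussian ridges in many directions fit noise slightly more cheaply than isolated spikes do. With scalar bandwidths and bounded $\mu$, we prove instead an error bound of order $m^{-1/2}$ for targets of finite radial norm, which depends neither on the dimension nor on the nonatomic input distribution (see Theorem 4).

We know of no earlier polynomial lower bound on the number of atoms for random data, nor of matching error bounds for this method. The closest work on the error concerns interpolation of noisy data. Interpolation with a Laplace kernel is inconsistent in fixed dimension [15], while a suitably tuned sum of a smooth and a spiky kernel is consistent [6]. Minimum norm interpolation outside Hilbert spaces is studied in [3, 9, 22]. Our proofs borrow Maurey's sampling method [12], the chaos inequality of [8], the optimistic rates of [17], and the use of Stein's formula to count active variables [14, 18, 19].

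Section 2 sets up the problem. Section 3 bounds the number of atoms from below. Section 4 treats the prediction error and the matching bound on the atoms, and Section 5 treats radial kernels. The appendix states the inequalities we quote and proves two technical lemmas.

## 2 Background and Notation

Let $\Omega$ be the set of functions $\omega:\mathbb R^d\to[0,\infty]$ which are a nonnegative quadratic form on some linear subspace and are infinite off it. The basic kernels are

$$G(\omega)(x,t)=e^{-\omega(x-t)},\qquad\omega\in\Omega.$$

Each $\omega$ is the pointwise limit of a sequence of forms $(z,\Sigma z)$ with $\Sigma$ positive definite. The set $\Omega$ is compact for pointwise convergence, since homogeneity and the parallelogram law pass to limits. The subspace $\{0\}$ gives the delta kernel $\Delta$, which also appears as a limit in [2, Theorem 4].

We let $\mathcal K$ be the set of finite convex combinations $K=\sum_ip_iG(\omega_i)$, each regarded together with its representation. In the *radial case* we allow only $\omega(z)=\lambda|z|^2$, $\lambda\in[0,\infty]$. The results of this section apply to both cases.

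The inputs are drawn independently from a nonatomic distribution $\rho$, and $\|\cdot\|_2$ is the norm of $L^2(\rho)$. The outputs are $y=\varphi+\xi$, where $\varphi=(f^*(x_j))_j$ and $\xi$ is a standard Gaussian vector independent of the inputs $\mathbf x$. Unit variance is only a normalization, since rescaling $y$ does not change the optimal kernels. The parameter $\mu$ may depend on $m$ but not on the data.

We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $K_{\mathbf x}$ for the Gram matrix. For $K\in\mathcal K$ set

$$a=\frac1{1+\mu},\qquad \tilde K=aK+(1-a)\Delta,\qquad A=\tilde K_{\mathbf x}-I,\qquad T=2I+A.$$

Then $\operatorname{tr}A=0$, $I+A\succeq(1-a)I$ and $T\succeq I$. Solving (1) gives $Q_\mu(K)=\mu aS(K)$, where

$$S(K)=(y,(I+A)^{-1}y)=\max_v\{2(v,y)-(v,(I+A)v)\}.\tag{2}$$

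The minimum $S_*$ of $S$ over $\mathcal K$ exists by compactness. Put $c=(I+A)^{-1}y$ and $Vv=\sum_jv_j\tilde K(x_j,\cdot)$. The function $Vc$ interpolates $y$ and coincides with $f_K$ off the sample. We shall use the identity

$$(I+A)^{-1}=I-A+A^2(I+A)^{-1}.\tag{3}$$

With $F(\omega)=\|G_{\mathbf x}(\omega)\|_F\in[\sqrt m,m]$, define

$$\Gamma(K)=a\sum_ip_iF(\omega_i),\qquad\theta(K)=a\sum_ip_i\|G_{\mathbf x}(\omega_i)\|\le\Gamma(K),$$

$$\Phi_K(v)=(v,A^2T^{-1}v),\qquad\Psi(K)=\operatorname{tr}(A^2T^{-1}).$$

We fix a comparison function $g$ with $\|g\|_{K^*}\le B$ for some $K^*\in\mathcal K$, and set

$$b=\varphi-(g(x_j))_j,\qquad\eta=1+B\sqrt m+B^2/a+|b|^2.$$

Throughout, $m$ is large and $\ell=\log m$. We write $u\lesssim v$ for $u\le Cv$, and $u\lessapprox v$ for $u\le C\ell^Cv$. Constants may depend on $d$, and under assumption (H) below also on $\gamma$ and $B$. In the radial case they are absolute. "With high probability" means with probability $1-O(m^{-10})$. Our uniform inequalities pass to pointwise limits, so suprema may be taken over countable sets and raise no measurability issues.

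Call a family of matrices *thin* if it has an $m^{-5}$-net of cardinality $m^{O(1)}$ in the Frobenius norm.

**Lemma 1.** *On any set of at most $m$ points, the Gram matrices of the basic kernels form a thin family.*

*Proof.* Consider the hyperplanes $(z,\Sigma z)=-\log(im^{-7})$, where $1\le i\le m^7$ and $z$ is a difference of two of the points. They divide the space of symmetric matrices $\Sigma$ into $m^{O(d^2)}$ faces. On each face every entry of the Gram matrix varies by at most $m^{-7}$. In the radial case the parameter space is a line. □

Let a thin family of symmetric matrices $H$ be determined by $\mathbf x$. By the Hanson–Wright inequality (see the appendix) and a union bound, with high probability all its members satisfy

$$|(\xi,H\xi)-\operatorname{tr}H|\lesssim\ell(1+\|H\|_F).\tag{4}$$

In particular, with high probability,

$$m/2\le|\xi|^2\le2m,\qquad|(\xi,\varphi)|+|(\xi,b)|\lesssim\sqrt\ell\,\eta,\qquad|(\xi,A\xi)|\lesssim\ell\,\Gamma(K)\quad(K\in\mathcal K).\tag{5}$$

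The next lemma accounts for the signal. It rests on the standard inequality

$$(v_1+v_2,(U_1+U_2)^{-1}(v_1+v_2))\le(v_1,U_1^+v_1)+(v_2,U_2^+v_2),\tag{6}$$

valid for $U_i\succeq0$ with invertible sum and $v_i$ in the range of $U_i$. Here $U^+$ is the pseudoinverse.

**Lemma 2.** *Let $K_0\in\mathcal K$ give weight at least $1/2$ to $\Delta$, let $A_0$ be its matrix, and let $r=\xi+b$. If $|\xi|^2\le2m$, then $S_*\le(r,(I+A_0)^{-1}r)+O(\eta)$.*

*Proof.* We may assume $B>0$. Take $t=\min(a/4,B/\sqrt m)$ and $K=K_0+(t/a)(K^*-\Delta)\in\mathcal K$. Since $I+A_0\succeq I/2$, we have $I+A\succeq tK^*_{\mathbf x}+(1-2t)(I+A_0)$. By (6),

$$S(K)\le B^2/t+(r,(I+A_0)^{-1}r)+8t|r|^2.$$

The first and last terms are $O(\eta)$. □

Taking $K_0=\Delta$, we obtain with high probability

$$S_*\le|\xi|^2+O(\sqrt\ell\,\eta).\tag{7}$$

Finally, we need to compare quadratic forms in the noise with their means when the kernel depends on the noise. Split the indices into fixed halves $\mathcal J_1,\mathcal J_2$, and write $\xi=\xi^1+\xi^2$ accordingly. The following lemma is proved in the appendix.

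**Lemma 3.** *For every fixed $\mathbf x$, with high probability over $\xi$, every $K\in\mathcal K$ satisfies*

1. *$\Phi_K(v)\lessapprox\Psi(K)+1+\theta(K)$ for $v\in\{\xi,\xi^1,\xi^2\}$;*
2. *$\Psi(K)\lessapprox\Phi_K(\xi)+1+\theta(K)$;*
3. *$(\xi,T^{-1}\varphi)^2\lessapprox(1+\theta(K))\,(\varphi,T^{-1}\varphi)$.*

## 3 The Number of Atoms of an Optimal Kernel

In this section and the next we use the full family $\Omega$ and make the following assumption.

**(H)** *The dimension $d\ge2$ is fixed and $\rho$ is uniform on $\mathcal X=[0,1]^d$. The target satisfies $\|f^*\|_{K^*}\le B$ for some $K^*\in\mathcal K$ and a fixed $B$. Moreover, $0<\mu\le m^\gamma$ for a fixed $\gamma\ge0$, where $\gamma<(d-1)/(2d)$ if $B>0$, and $\gamma<1$ if $B=0$.*

We take $g=f^*$, so that $b=0$, and put

$$n=am,\qquad k=n^{1/(d+1)},\qquad R=k^d=n/k.$$

Assumption (H) ensures that $k\gtrsim m^\varepsilon$ and $\eta\lesssim m^{-\varepsilon}R$ for some $\varepsilon>0$.

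For $\omega(z)=(z,\Sigma z)$, let $\lambda_1^2\ge\dots\ge\lambda_d^2$ be the eigenvalues of $\Sigma$ and let $\alpha=\prod_i\min(1,1/\lambda_i)$. Integration along the eigenvectors gives $\int_{\mathcal X}G(\omega)(x,t)\,dt\lesssim\alpha$. The superlevel sets of the functions $G(\omega)(x,\cdot)$ form a class of bounded VC dimension. Applying (20) to them and integrating over the level, we find that with high probability

$$\sum_jG(\omega)(x,x_j)\lesssim m\alpha+\ell\qquad\text{for all }\Sigma\text{ and }x.\tag{8}$$

On pure noise the delta kernel has the value $|\xi|^2$. Our main construction improves on this by nearly $R$.

**Lemma 4.** *Under (H) there is a constant $\kappa>0$ such that, with probability tending to one, $S_*\le|\xi|^2-2R\ell^{-\kappa}$.*

*Proof.* Let $L$ be a power of $\ell$, to be chosen later, and let $D=k^2L^2$. Note that $D\le m^{2/3}L^2$. For a unit vector $u$ consider the ridge kernel

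$$G_u(x,t)=e^{-D^2(u,x-t)^2/2}.$$

Let $\sigma$ be the uniform probability measure on the sphere. For a measurable function $w$ on the sphere with $0\le w\le1/2$, set

$$K_w=\int wG_u\,d\sigma+\Big(1-\int w\,d\sigma\Big)\Delta.$$

By Carathéodory's theorem we may replace $K_w$ by a finite mixture of the same basic kernels, with the same Gram matrix and the same weight on $\Delta$. Write $A_w$ for its matrix. By (8), $\theta(K_w)\lesssim1+n/D$.

We first bound $\Psi(K_w)$ for all $w$ at once. We have $G_u(x,t)=\mathbb E\cos(r(u,x-t))$ with $r\sim N(0,D^2)$. Let $H_u(x-t)$ be the contribution of $|r|>k$, and let $H_w=\int wH_u\,d\sigma$. The contribution of $|r|\le k$ is a positive semi-definite kernel with constant diagonal at most $k/D$. Hence $A_w=A'+A''$, where $A'$ has zero diagonal and off-diagonal entries $aH_w(x_i-x_j)$, and $A''$ has nuclear norm at most $2nk/D=2R/L^2$.

For $s=s'+s''\ge-1$ we have

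$$\frac{s^2}{2+s}\le\min(s^2,|s|)\le4s'^2+2|s''|.$$

Applying this to the diagonal entries of $A'$ and $A''$ in an eigenbasis of $A_w$ gives

$$\Psi(K_w)\le4a^2\sum_{i\ne j}H_w(x_i-x_j)^2+4R/L^2.\tag{9}$$

For $U_{uv}(x,t)=H_u(x-t)H_v(x-t)$, let $U^\circ_{uv}$ be the degenerate part in the Hoeffding decomposition. It is obtained by subtracting the two one-variable means and adding the overall mean. Integrating this decomposition against $w(u)w(v)$, we get

$$\sum_{i\ne j}H_w(x_i-x_j)^2\le2m^2\int_{\mathbb R^d}H_w^2+W,\qquad W=\iint\Big|\sum_{i\ne j}U^\circ_{uv}(x_i,x_j)\Big|\,d\sigma\,d\sigma.$$

The function $H_w$ is the Fourier transform of a density which vanishes for $|\zeta|\le k$ and is at most $CD^{-1}|\zeta|^{1-d}e^{-|\zeta|^2/(2D^2)}$ elsewhere. By Plancherel's theorem,

$$\int H_w^2\lesssim D^{-2}\int_k^\infty r^{1-d}e^{-r^2/D^2}dr\lesssim\ell D^{-2}k^{2-d}.$$

Since $n=k^{d+1}$, this term contributes $O(\ell R/L^4)$ to (9).

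The variable $W$ does not depend on $w$. We have $H_u(z)=h((u,z))$ with $\int h^2\lesssim1/D$, again by Plancherel's theorem. Therefore

$$\mathbb E\Big(\sum_{i\ne j}U^\circ_{uv}(x_i,x_j)\Big)^2\le2m^2\int_{[-1,1]^d}H_u^2H_v^2\lesssim\frac{m^2}{D^2\sin\angle(u,v)}.$$

As $(\sin\angle(u,v))^{-1/2}$ is integrable, $\mathbb EW\lesssim m/D$. So, with probability tending to one, $a^2W\le\ell n/D\le\ell R/L^2$.

Fix inputs $\mathbf x$ for which this bound and (8) hold. Then $\Psi(K_w)+1+\theta(K_w)\lesssim\ell R/L^2$ for all $w$. By Lemma 3, with high probability over $\xi$,

$$\Phi_{K_w}(\xi)\le\ell^{C_0}R/L^2\qquad\text{for all }w,\tag{10}$$

where $C_0$ does not depend on the choice of $L$. We take $L=\ell^{C_0+1}$.

Now we select the directions which correlate with the noise. Let $Z_u=(\xi,((G_u)_{\mathbf x}-I)\xi)$ and $w=\frac12\mathbf 1\{Z_u>0\}$. Then

$$Y:=(\xi,A_w\xi)=\frac a2\int(Z_u)_+\,d\sigma.$$

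The $m$ inputs lie in $O(D)$ slabs of width $1/D$ orthogonal to $u$. Since $D=o(m)$, counting pairs in a common slab gives $\|(G_u)_{\mathbf x}-I\|_F^2\gtrsim m^2/D$. The variable $Z_u$ is a centered Gaussian chaos of order two, so its $L^1$ and $L^2$ norms are comparable. Consequently,

$$\mathbb E_\xi Y\gtrsim n/\sqrt D=R/L.$$

The gradient of $Y$ with respect to $\xi$ is $2A_w\xi$ almost everywhere. On the event (10),

$$|A_w\xi|^2\le\|T\|\,\Phi_{K_w}(\xi)\lessapprox(1+n/D)R\lesssim R^2/k,$$

and always $|A_w\xi|\le m|\xi|$. The Gaussian Poincaré inequality gives $\operatorname{Var}_\xi Y\lessapprox R^2/k$. Thus $Y\gtrsim R/L$ with probability tending to one.

Finally, $I+A_w\succeq I/2$ implies $(I+A_w)^{-1}\preceq3T^{-1}$. By (3) and (10),

$$(\xi,(I+A_w)^{-1}\xi)\le|\xi|^2-Y+3R/(\ell L).$$

The result follows from Lemma 2, with $\kappa=C_0+2$. □

We call $K\in\mathcal K$ *nearly optimal* if $S(K)\le S_*+R\ell^{-\kappa}$. Since $S$ is continuous, there are nearly optimal kernels whose atoms all have positive definite bandwidth matrices. The lower bounds below apply to these as well.

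**Theorem 1.** *Under (H) there is a constant $C$ such that, with probability tending to one, every nearly optimal kernel has at least $R\ell^{-C}$ atoms.*

*Proof.* Let $I+A$ be any fixed positive definite matrix with unit diagonal, and put $M=AT^{-1}$ and $H=(I-M)^2-I$. As $1/s\ge4/(1+s)^2$ for $s>0$,

$$(\xi,(I+A)^{-1}\xi)\ge|\xi|^2+(\xi,H\xi).$$

We have $\|M\|\le1$, $\|H\|\le3$ and $\|H\|_F\le3\|M\|_F$. Also $-2M=-A+A^2T^{-1}$ and $\operatorname{tr}A=0$, so $\operatorname{tr}H\ge\|M\|_F^2$. By the Hanson–Wright inequality, with probability at least $1-2e^{-u}$,

$$(\xi,H\xi)\ge\|M\|_F^2-C\|M\|_F\sqrt u-Cu\ge-C'u.$$

Let $t=\min(1/2,B/\sqrt m)$ and consider the matrices $(1-t)\tilde K_{\mathbf x}+tK^*_{\mathbf x}$, where $K$ has at most $s\le m$ atoms. By Lemma 1 and a discretization of the weights, they have an $O(m^{-5})$-net of size $m^{O(s)}$. Since $T\succeq I$, the matrix $H$ is a Lipschitz function of $A$. Take $u=Cs\ell$ and a union bound over the net and over $s$. With high probability, every such matrix $U$ satisfies

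$$(\xi,U^{-1}\xi)\ge|\xi|^2-O(s\ell).$$

On the other hand, $\xi=y-\varphi$, so (6) gives $(\xi,U^{-1}\xi)\le S(K)/(1-t)+B^2/t$, where the last term is absent if $B=0$. Hence every kernel with at most $s$ atoms satisfies

$$S(K)\ge|\xi|^2-O(s\ell+\eta).$$

By Lemma 4, a nearly optimal kernel has $S(K)\le|\xi|^2-R\ell^{-\kappa}$. Therefore $s\gtrsim R\ell^{-\kappa-1}$. □

In particular, the greedy algorithm of [2], started from a basic kernel, needs at least $R\ell^{-C}-1$ iterations to become nearly optimal, however its search step is implemented.

## 4 The Prediction Error

We next show that a kernel can only improve on the value $|\xi|^2$ by making errors away from the sample.

**Lemma 5.** *Under (H), with high probability, every $K\in\mathcal K$ satisfies*

$$|\xi|^2-S(K)+\tfrac12\Gamma(K)\le\tfrac12R\ell^{-\kappa}+\ell^C\sqrt{mR}\,\|f_K-f^*\|_2.\tag{11}$$

*Proof.* Let $q=\lceil k\ell^{\kappa+4}\rceil$, so that $\ell\le q\le\sqrt m$ and $q^d\lessapprox R$. Divide $\mathcal X$ into $q^d$ equal cubes. With high probability each contains at most $2m/q^d$ inputs. Let $\pi_j$ be the uniform probability measure on the cube containing $x_j$, and set

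$$\nu=\sum_j\xi_j(\delta_{x_j}-\pi_j),\qquad[\nu]_K=\iint K\,d\nu\,d\nu.$$

We claim that, with high probability,

$$[\nu]_{G(\omega)}\le|\xi|^2-\tfrac12F(\omega)+O(\ell^3m/q)\qquad\text{for all }\omega\in\Omega.\tag{12}$$

By dominated convergence it suffices to treat $\omega(z)=(z,\Sigma z)$. Write $G=G(\omega)$ and $[\nu]_G=(\xi,P\xi)$, where $P$ is the Gram matrix of the measures $\delta_{x_j}-\pi_j$.

The averages of $G(x,\cdot)$ over the cubes are Lipschitz in $\Sigma$, uniformly in $x$. They are also $O(q/\lambda_1)$, which is negligible when $\lambda_1\ge m^{12}$. Hence, as functions of $x$, they have an $m^{-10}$-net of size $m^{O(1)}$ in the supremum norm. Together with Lemma 1 this shows that the matrices $P$ form a thin family, so (4) applies to $P$ and to $P-I$.

Suppose first that $\lambda_1<q/\ell$. Then $P_{jj}\le2d\lambda_1^2/q^2\le2d/\ell^2$, and (4) gives $[\nu]_G\lesssim m/\ell$. This implies (12), because $F(\omega)\le m$ and $|\xi|^2=m-o(m)$ with high probability.

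Now suppose that $\lambda_1\ge q/\ell$. Let $\beta=\iint G\,d\pi_j\,d\pi_j$, which does not depend on $j$. The difference of two uniform points of a cube has density $\gtrsim q^d$ on a ball of radius $1/(2q)$. Therefore

$$\beta\gtrsim\prod_i\min(1,q/\lambda_i)\ge\alpha\min(\lambda_1,q)\ge\alpha q/\ell.$$

The variables $\int G(x_j,\cdot)\,d\pi_j$ are independent, lie in $[0,1]$ and have mean $\beta$. By Hoeffding's inequality on the net above, uniformly in $\Sigma$,

$$\operatorname{tr}P=m+m\beta-2\sum_j\int G(x_j,\cdot)\,d\pi_j\le m-m\beta+O(\sqrt{m\ell}).$$

To bound $\|P\|_F$, let $G_t=G(t,\cdot)$ and $\psi_j=\int G_t\,d\pi_j(t)$. Then $\|P\|_F$ is the Hilbert–Schmidt norm of the positive operator $\sum_j(G_{x_j}-\psi_j)^{\otimes2}$ on $\mathcal H_G$. By Jensen's inequality and the bound on the number of inputs per cube, this operator is dominated by

$$2\sum_jG_{x_j}^{\otimes2}+4m\int_{\mathcal X}G_t^{\otimes2}\,dt.$$

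Using $G^2\le G$ and (8), we obtain $\|P\|_F+F(\omega)\lesssim m\sqrt\alpha+\sqrt{m\ell}$. Now (4) yields, for some constant $c_0>0$,

$$[\nu]_G-|\xi|^2+\tfrac12F(\omega)\le-c_0m\alpha q/\ell+C\ell(m\sqrt\alpha+\sqrt{m\ell}).$$

Maximizing over $\alpha$ proves (12).

Since $[\nu]_\Delta=|\xi|^2$, inequality (12) gives

$$[\nu]_{\tilde K}\le|\xi|^2-\tfrac12\Gamma(K)+O(R\ell^{-\kappa-1}).$$

The Cauchy–Schwarz inequality, applied to $\nu$ and $\sum_jc_j\delta_{x_j}$, gives

$$\int Vc\,d\nu\le\tfrac12\big(S(K)+[\nu]_{\tilde K}\big).$$

Let $h$ be the density of $\sum_j\xi_j\pi_j$. As $Vc$ interpolates $y$ and equals $f_K$ almost everywhere,

$$\int Vc\,d\nu=|\xi|^2+\int f^*d\nu-\int_{\mathcal X}(f_K-f^*)h.$$

Given $\mathbf x$, the second term is a centered Gaussian variable of variance at most $4B^2m$, and $\|h\|_2^2$ is a nonnegative quadratic form in $\xi$ with mean $mq^d$. So, with high probability, $|\int f^*d\nu|\lesssim\sqrt\ell\,\eta$ and $\|h\|_2^2\lessapprox mR$. Combining the last three displays proves (11). □

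The converse estimate holds for every nonatomic $\rho$, does not require (H), and applies also in the radial case. We prove it in the appendix.

**Lemma 6.** *With high probability, every $K\in\mathcal K$ satisfies*

$$m\|f_K-g\|_2^2+\Psi(K)\lessapprox\eta+(S(K)-|\xi|^2)_++\Gamma(K).$$

**Theorem 2.** *Under (H) there is a constant $C$ such that, with probability tending to one, every nearly optimal kernel satisfies*

$$\ell^{-C}\frac Rm\le\|f_K-f^*\|_2^2\le\ell^C\frac Rm.$$

*Proof.* Put $E=m\|f_K-f^*\|_2^2$. By Lemma 4, the left side of (11) is at least $R\ell^{-\kappa}$. Hence $R\lessapprox\sqrt{RE}$, which is the lower bound.

For the upper bound, (7) gives $S(K)\le|\xi|^2+O(R)$, so (11) gives $\Gamma(K)\lessapprox R+\sqrt{RE}$. By Lemma 6, $E\lessapprox R+\sqrt{RE}$, and therefore $E\lessapprox R$. □

The second half of this proof used only events of high probability. Substituting $E\lessapprox R$ in (11) and in Lemma 6, we see that with high probability every optimal kernel satisfies

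$$|\xi|^2-S_*\lessapprox R,\qquad\Psi(K)\lessapprox R.\tag{13}$$

These estimates show that Theorem 1 is sharp.

**Theorem 3.** *Let $s$ be the least number of atoms of an optimal kernel. Under (H), $\mathbb E\,s\lessapprox(1+1/\mu)R$.*

*Proof.* Fix $\mathbf x$ and regard $S_*$ as a function of $y$. It is convex, since (2) is jointly convex in $y$ and $A$. It is also an infimum of quadratic functions with uniformly bounded Hessians. Hence it has a Lipschitz gradient $2c(y)$, where $c(y)=(I+A)^{-1}y$ for any optimal kernel. For almost every $y$, the map $c$ has a symmetric Jacobian $J$ with $0\preceq J\preceq(I+A)^{-1}$.

Let $K=\sum_{i\le s}p_iG_i$ be an optimal kernel with $s$ atoms, and identify $G_i$ with its Gram matrix. The vectors $G_ic$ are affinely independent. Otherwise we could move the weights until one vanishes while keeping $(I+A)c=y$, and hence keeping the value $S=(c,y)$.

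Thus the vectors $h=a\sum_it_iG_ic$ with $\sum_it_i=0$ form a subspace of dimension $s-1$. For small $t$, the kernel with weights $p+t$ maps $c$ to $y+h$. Together with convexity this gives

$$S_*(y)+2(c,h)\le S_*(y+h)\le S_*(y)+(c,h).$$

Using both $h$ and $-h$, we see that $(c,h)=0$ and $S_*(y+h)=S_*(y)$. So $J$ vanishes on this subspace. If $\Pi$ is the orthogonal projection onto it, then

$$\operatorname{tr}J\le\operatorname{tr}(I+A)^{-1}-\operatorname{tr}\big(\Pi(I+A)^{-1}\big).$$

By (3), the first trace on the right is at most $m+(2+1/\mu)\Psi(K)$. At most $3\Psi(K)$ eigenvalues of $A$ exceed one, so the second trace is at least $(s-1-3\Psi(K))/2$. Consequently,

$$\tfrac12(s-1)\le m-\operatorname{tr}J+(4+1/\mu)\Psi(K).\tag{14}$$

Gaussian integration by parts gives $\mathbb E(m-\operatorname{tr}J)=\mathbb E(|\xi|^2-(\xi,c))$. By convexity and Lemma 2, applied with target $2f^*$ and $K_0=\Delta$,

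$$2(\varphi,c)\le S_*(y+\varphi)-S_*(y)\le|\xi|^2-S_*(y)+O(\eta)$$

with high probability. Since $(\xi,c)=S_*(y)-(\varphi,c)$, it follows from (13) that $|\xi|^2-(\xi,c)\lessapprox R$ with high probability.

On the exceptional event we use $\Psi(K)\le2m$ and $|c|\le(1+1/\mu)|y|$. By the Cauchy–Schwarz inequality, this event contributes $O(1+1/\mu)$ to the expectation of (14). The theorem follows. □

## 5 Radial Kernels

The slow rate in Theorem 2 is caused by the anisotropic kernels. We now restrict $\mathcal K$, and with it $K^*$ and $S_*$, to the radial case.

**Theorem 4.** *Let $\rho$ be any nonatomic distribution on $\mathbb R^d$, let $f^*\in L^2(\rho)$ and $\mu>0$, and let $\|g\|_{K^*}\le B$ for some radial $K^*\in\mathcal K$. With high probability, every radial $K\in\mathcal K$ with $S(K)\le S_*+\sqrt m$ satisfies*

$$\|f_K-f^*\|_2^2\lessapprox\|g-f^*\|_2^2+\frac1m\sum_j(g-f^*)(x_j)^2+\frac{1+B}{\sqrt m}+\frac{(1+\mu)B^2}m,$$

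*with absolute constants.*

*Proof.* By (7) and Lemma 6, it suffices to prove that $\Gamma(K)\lessapprox\eta+\sqrt m$.

The entries of the Gram matrix $G(\lambda)$ are nonnegative and decrease in $\lambda$. Hence, for $\lambda\le\lambda'$,

$$\|G(\lambda)-G(\lambda')\|_F^2\le F(\lambda)^2-F(\lambda')^2.$$

Let $L=\ell^3$. Choose Gram matrices $G_i$ whose squared Frobenius norms are the values $F_i^2=m(1+L^{-2})^i\le m^2$, $i\ge0$. There are $O(\ell^7)$ of them. For each $G=G(\lambda)$ there is an $i$ with

$$\|G-G_i\|_F\le F_i/L,\qquad F(\lambda)\le(1+1/L)F_i.$$

Put

$$H_i=LG_i/F_i,\qquad H=\sum_iH_i,\qquad W=(I+H)^{-1/2},\qquad v=W\xi.$$

Then $\operatorname{tr}(I-W^2)\le\operatorname{tr}H\lessapprox\sqrt m$.

Let $P_i=H_i(I+H_i)^{-1}$ and $\tau=\operatorname{tr}(P_iH_i)$. As $\|H_i\|_F=L$, we have $\tau\ge L/2$, and also $\|P_i\|_F\le\sqrt\tau$. Since $W^2\preceq(I+H_i)^{-1}$, we have $I-W^2\succeq P_i$ and $H_i^{1/2}W^2H_i^{1/2}\preceq P_i$. It follows that

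$$\operatorname{tr}((I-W^2)G)\ge\frac{F_i}L(\tau-\sqrt\tau),\qquad\|WGW\|_F\le\frac{F_i}L(\sqrt\tau+1).$$

Apply (4) to the thin family $W(G-I)W$, and recall that $\tau\ge\ell^3/2$. With high probability, for all $\lambda$,

$$(v,(G-I)v)\le\operatorname{tr}H-\frac{F_i}L\big(\tau-C\ell\sqrt\tau\big)+C\ell\sqrt m\le\ell^{C}\sqrt m-\tfrac15F(\lambda).$$

Moreover, $(I-W)^2\preceq I-W^2$ gives $|\xi-v|^2\lessapprox\sqrt m$, and $|(v,\varphi)|\lesssim\sqrt\ell\,\eta$, both with high probability. Using this $v$ in (2), we get

$$S(K)\ge|\xi|^2-|\xi-v|^2+2(v,\varphi)-(v,Av)\ge|\xi|^2+\tfrac15\Gamma(K)-\ell^C(\sqrt m+\eta).$$

Comparison with (7) completes the proof. □

For example, take uniform inputs on the cube, a fixed target of finite radial norm, and $0<\mu\le1$. Up to logarithmic factors, learning over radial kernels has error at most $m^{-1/2}$. Enlarging the family to all bandwidth matrices lowers the criterion $Q_\mu$, yet raises the error to $m^{-1/(d+1)}$.

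## 6 Conclusion

For Gaussians with unrestricted bandwidth matrices, and under assumption (H), the single quantity $R=(m/(1+\mu))^{d/(d+1)}$ governs the learned kernel. Up to logarithmic factors, the prediction error is $R/m$ and, for $\mu$ bounded away from zero, the least number of atoms is $R$. This limits how far the representation theorem of [2], the iteration count of its greedy algorithm, and any error bound for the method can be improved.

Our lower bounds use ridges whose width shrinks polynomially with $m$, so they do not cover a fixed bounded set of bandwidth matrices. It remains open to determine the logarithmic factors, to remove the factor $1/\mu$ from Theorem 3, and to treat the hinge loss.

## A Appendix

We first record the inequalities which we quote. In each, $u\ge1$ and $C$ is an absolute constant.

*Hanson–Wright inequality* [21, Theorem 6.2.1]. If $H$ is symmetric and $\xi$ has independent standard Gaussian or Rademacher entries, then with probability at least $1-2e^{-u}$,

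$$|(\xi,H\xi)-\operatorname{tr}H|\le C(\|H\|_F\sqrt u+\|H\|u).\tag{15}$$

*Matrix Bernstein inequality* [20]. Let $X_1,\dots,X_r$ be independent copies of an $m\times m$ matrix $X$ with $0\preceq X\preceq\Lambda I$ and $\mathbb EX\preceq I$. For $0<\delta\le1$,

$$\Pr\Big\{\Big\|\frac1r\sum_iX_i-\mathbb EX\Big\|>\delta\Big\}\le2m\,e^{-r\delta^2/(C\Lambda)}.\tag{16}$$

*Suprema of chaos* [8, Theorem 3.1], combined with Dudley's bound. Let $\mathcal M$ be a set of matrices with $\|M\|\le1$ and $\|M\|_F\le\varrho$. Let $N(\delta)$ be its covering numbers in the operator norm, and put

$$\mathcal D=\int_0^\infty\sqrt{\log N(\delta)}\,d\delta.\tag{17}$$

For a standard Gaussian vector $\xi$, with probability at least $1-2e^{-u}$,

$$\sup_{M\in\mathcal M}\big||M\xi|^2-\|M\|_F^2\big|\le C(\mathcal D+\sqrt u)(\mathcal D+\sqrt u+\varrho).\tag{18}$$

*Optimistic rates* [17, Theorem 1], for the square loss. Let $\mathcal F$ be a class of functions bounded by one, whose Rademacher average on every set of $N$ points is at most $\mathcal R$. For $N$ independent points $t_i$ drawn from $\rho$, with probability at least $1-e^{-u}$, every $f\in\mathcal F$ satisfies

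$$\|f\|_2^2\le\frac2N\sum_if(t_i)^2+C\Big(\mathcal R^2\log^3N+\frac uN\Big).\tag{19}$$

*Relative VC inequality* [4, Theorem 5.1]. For a class of sets $E$ of VC dimension $v\ge1$, with probability at least $1-e^{-u}$, every $E$ satisfies

$$\#\{j:x_j\in E\}\le2m\rho(E)+C(v\log m+u).\tag{20}$$

**Proof of Lemma 3.** Fix powers of two $2\le s\le\theta\le2m$, and consider the matrices $U=sI+A$ for kernels with $\theta(K)\le\theta$. We use the metric

$$\operatorname{dist}(U,U')=\inf\{\delta:e^{-\delta}U\preceq U'\preceq e^\delta U\}.$$

We claim that the entropy integral (17) of this set of matrices, in this metric, is $\lessapprox\sqrt{\theta/s}$.

Write $U=(s-a)I+a\sum_ip_iG_i$, where the $G_i$ are Gram matrices. Choose $i$ with probability $ap_i\|G_i\|/\theta(K)$, and let $Z=\theta(K)G_i/\|G_i\|$. Then $\mathbb EZ=aK_{\mathbf x}$. Since $s-a\ge s/2$, the matrix $X=U^{-1/2}ZU^{-1/2}$ satisfies the hypotheses of (16) with $\Lambda=2\theta/s$.

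Let $m^{-2}\le\delta\le1/2$. By (16), $U$ is within distance $\delta/4$ of $(s-a)I$ plus an average of $r=O(\delta^{-2}\ell\theta/s)$ realizations of $Z$. Rounding $\theta(K)$, and rounding the $G_i$ by Lemma 1, gives

$$\log N(\delta)\lesssim\delta^{-2}\ell^2\theta/s.$$

For $\delta<m^{-2}$ we use the volume bound $\log N(\delta)\le m^2\log(Cm/\delta)$. The diameter of the set is $O(\ell)$, and the claim follows.

The matrix $M_s=A(sI+A)^{-1}=I-sU^{-1}$ has norm at most one. As $sU^{-1}\preceq2I$, it is an $O(1)$-Lipschitz function of $U$ from our metric to the operator norm. The same holds after multiplication by a coordinate projection.

Apply (18) with $u=C\ell$ to each dyadic range of $\|M_s\|_F$, and take a union bound over these ranges and over $s$ and $\theta$. With high probability, for $v\in\{\xi,\xi^1,\xi^2\}$,

$$|M_sv|^2\lessapprox\|M_s\|_F^2+\theta/s,\qquad\|M_s\|_F^2\lessapprox|M_s\xi|^2+\theta/s.\tag{21}$$

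Given $K$, take for $\theta$ the least power of two which is at least $\max(2,\theta(K))$. The eigenvalues $z$ of $A$ lie in $[-1,\theta]$. On this interval,

$$\frac{z^2}{2+z}=\int_2^\infty\frac{z^2}{(s+z)^2}\,ds\asymp\sum_{s=2,4,\dots,\theta}\frac{sz^2}{(s+z)^2},$$

where $\asymp$ means equality up to absolute factors. Hence $\Phi_K(v)\asymp\sum_ss|M_sv|^2$ and $\Psi(K)\asymp\sum_ss\|M_s\|_F^2$. Multiplying (21) by $s$ and summing proves statements 1 and 2.

For statement 3, assume $\varphi\ne0$ and consider the vector $T^{-1}\varphi/|T^{-1/2}\varphi|$, which has norm at most one. If $\operatorname{dist}(T,T')=\delta\le1$, then

$$|(T^{-1}-T'^{-1})\varphi|=|T'^{-1}(T'-T)T^{-1}\varphi|\lesssim\delta|T^{-1/2}\varphi|,$$

and the denominator changes by a factor at most $e^{\delta/2}$. So this vector is also an $O(1)$-Lipschitz function of $T$. Regard it as a matrix with one row, and apply (18) with $\varrho=1$ and the claim for $s=2$. □

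**Proof of Lemma 6.** Let $\mathcal E$ denote the right side of the asserted inequality, and let $e=c-\xi$. Then $(I+A)e=\varphi-A\xi$. By (5),

$$(e,(I+A)e)=S(K)-|\xi|^2-2(\xi,\varphi)+(\xi,A\xi)\lessapprox\mathcal E.\tag{22}$$

Since $T^{-1}\preceq(I+A)^{-1}$, the left side is at least

$$|T^{-1/2}(\varphi-A\xi)|^2=(\varphi,T^{-1}\varphi)+\Phi_K(\xi)-2(\xi,\varphi)+4(\xi,T^{-1}\varphi).$$

By statement 3 of Lemma 3, $4|(\xi,T^{-1}\varphi)|\le(\varphi,T^{-1}\varphi)+\ell^C(1+\theta(K))$. Thus $\Phi_K(\xi)\lessapprox\mathcal E$. Statements 2 and 1 then give $\Psi(K)\lessapprox\mathcal E$ and $\Phi_K(\xi^i)\lessapprox\mathcal E$ for $i=1,2$.

Put $t^i=T^{-1}A\xi^i$. Then

$$A\xi^i=(I+A)t^i+t^i,\qquad(t^i,(I+A)t^i)+|t^i|^2=\Phi_K(\xi^i)\lessapprox\mathcal E.\tag{23}$$

We decompose

$$Vc-g=u^1+u^2+h,\qquad u^i=V(\xi^i-t^i),\qquad h=V(e+t^1+t^2)-g.$$

By (23), the values of $h$ on the sample form the vector $b-t^1-t^2$, and $u^i(x_j)=t^i_j$ for $j\notin\mathcal J_i$. We bound the three functions in turn.

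Let $\mathcal B$ be the convex hull of the unit balls of the spaces $\mathcal H_{G(\omega)}$. It is symmetric, consists of functions bounded by one, and contains the unit ball of $\mathcal H_K$ for every $K\in\mathcal K$. On any $N\le m$ points its Rademacher average is $N^{-1}\mathbb E\sup_\omega(\epsilon,G(\omega)\epsilon)^{1/2}$, where $\epsilon$ is a vector of random signs and $G(\omega)$ is the Gram matrix on those points. This is $O(\sqrt{\ell/N})$ by Lemma 1 and (15).

Since $\|Vv\|_{\tilde K}^2=(v,(I+A)v)$, it follows from (22) and (23) that $h\in\Lambda\mathcal B$ for some $\Lambda\lessapprox\sqrt{\mathcal E}$. By (19) and homogeneity,

$$m\|h\|_2^2\lessapprox|b-t^1-t^2|^2+\Lambda^2\lessapprox\mathcal E.$$

To treat $u^1$, define

$$U_\omega=\sum_{j\in\mathcal J_1}\xi_jG(\omega)(x_j,\cdot),$$

and let $r(\omega)^2\ge1$ be the operator norm of the Gram matrix of $G(\omega)$ on the first half of the sample. For a fixed point $x$, the variable $U_\omega(x)$ is conditionally Gaussian with variance

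$$\sum_{j\in\mathcal J_1}G(\omega)(x_j,x)^2\le r(\omega)^2,$$

because $G(\omega)(x,\cdot)$ is a unit vector in $\mathcal H_{G(\omega)}$. By Lemma 1, for a sufficiently large constant $C_1$, with probability $1-O(m^{-20})$ we have

$$|U_\omega(x)|\le C_1\sqrt\ell\,r(\omega)\qquad\text{for all }\omega.$$

Let $\mathcal X_0$ be the set of points $x$ with this property, other than the inputs in the first half. It depends only on the inputs and the noise indexed by $\mathcal J_1$. By Fubini's theorem and Markov's inequality, with high probability its complement has $\rho$-measure at most $m^{-10}$.

Condition on this half of the data, assuming also that $|\xi^1|^2\le2m$. Let $\mathcal F$ be the convex hull of $\mathcal B$ and the functions $\pm U_\omega/(C_1\sqrt\ell\,r(\omega))$, all multiplied by the indicator of $\mathcal X_0$. This class is bounded by one. On any $|\mathcal J_2|$ points the added functions have an $m^{-3}$-net of size $m^{O(1)}$, by Lemma 1 applied to these points together with the first half of the sample. So the Rademacher average of $\mathcal F$ on any $|\mathcal J_2|$ points is still $O(\sqrt{\ell/m})$.

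On $\mathcal X_0$ we have $V\xi^1=a\sum_ip_iU_{\omega_i}$, and $a\sum_ip_ir(\omega_i)\le\sqrt{\theta(K)}$ by the Cauchy–Schwarz inequality. Together with (23), this shows that $\mathbf 1_{\mathcal X_0}u^1\in\Lambda'\mathcal F$ for some $\Lambda'\lessapprox\sqrt{\mathcal E}$. The inputs indexed by $\mathcal J_2$ are independent of $\mathcal F$, so (19) gives, simultaneously for all $K$,

$$m\|\mathbf 1_{\mathcal X_0}u^1\|_2^2\lessapprox|t^1|^2+\Lambda'^2\lessapprox\mathcal E.$$

Everywhere $|u^1|\lessapprox m+\sqrt{\mathcal E}$, so the complement of $\mathcal X_0$ contributes $O(\mathcal E)$ to $m\|u^1\|_2^2$. The same argument applies to $u^2$. Since $f_K=Vc$ almost everywhere with respect to $\rho$, the lemma follows. □
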